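\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Kc}{K_{\rm c}}
\newcommand{\Km}{K_{\rm m}}
\allowdisplaybreaks

\title{The Price of Consensus Optimization in Policy Evaluation:\\
Optimality of Distributed GTD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much accuracy is lost when distributed policy
evaluation is posed as a convex consensus optimization problem. Several agents
sample different parts of a Markov chain, and their pooled state distribution is
stationary. Each agent turns its own data into a convex loss, and the network
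minimizes the sum of the losses over a linear class of value functions. The
approximation factor is the ratio of the resulting error to the least error in
the class. For discount factor $\gamma$, at least two agents and at least two
features, we prove that the best worst-case factor over \emph{all} convex local
losses is exactly $(1+\gamma^2)/(1-\gamma^2)$. The primal-dual distributed
gradient temporal-difference (GTD) algorithm attains it. If the losses are
replaced by monotone maps, the best factor is exactly $1/\sqrt{1-\gamma^2}$.
Requiring a sum of convex local objectives therefore squares the dependence on
the horizon.
\end{abstract}

\section{Introduction}

This paper examines the modeling step behind the distributed GTD algorithm (DGTD)
of Lee, Yoon and Hovakimyan~\cite{lee2018}. There, each of $N$ agents holds a
local mean-square projected Bellman error (MSPBE), and the network minimizes the
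sum of these losses under a consensus constraint. If the agents share one state
distribution, the minimizer is the centralized temporal-difference (TD)
solution~\cite[Prop.~1]{lee2018}. The algorithm itself, however, is written with
a separate distribution $d_i$ for each agent. If the $d_i$ differ, the minimizer
need not be the TD solution, even when their average is stationary. We ask how
accurate it is, and whether some other choice of local losses would do better.

For one agent and on-policy data, the TD solution has approximation factor at
most $1/\sqrt{1-\gamma^2}$; see~\cite{tsitsiklis1997}
and~\cite[Eq.~(3)]{scherrer2010}. Model-dependent factors for TD and for Bellman
residual minimization were derived in~\cite{yu2010,scherrer2010}. Lower bounds
were proved in~\cite{mou2020} for samples that are small compared with the state
space, and in~\cite{amortila2023} for off-policy data. Both come from missing
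information. In our setting the agents together know the model exactly, so
neither applies.

Agents that explore different regions were studied
in~\cite{macua2015,cassano2018}. Those methods enforce consensus on an auxiliary
dual vector as well as on the value parameter. They solve a saddle point problem
for the pooled data, and do not minimize a sum of local losses. Later analyses of
primal-dual distributed TD learning~\cite{leehu2018,lim2023} concern the speed of
convergence to the TD solution.

It is classical that the TD update is not a gradient in
general~\cite{barnard1993}, although it is one for reversible
chains~\cite{ollivier2018}. This fact concerns one vector field. It does not
exclude a different loss that is equally accurate, and for one agent the
MSPBE~\cite{sutton2009} is such a loss. The closest result in spirit that we know
is the efficiency gap of~\cite{dimitriadis2020}: for some vector-valued
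statistics, loss minimization has a larger asymptotic variance than the best
estimating equation, because Hessians must be symmetric. That work treats
correctly specified models, whereas our question is about misspecification.

The main contribution is a lower bound for every convex local loss
(Proposition~\ref{prop:lower}). With $N\ge2$ agents and $q\ge2$ features, no
design guarantees a factor below $(1+\gamma^2)/(1-\gamma^2)$. The losses may be
nonsmooth, may differ between agents, and may depend on the local data in any way.
We also show that DGTD attains this factor (Propositions~\ref{prop:upper}
and~\ref{prop:convergence}). The case $q=1$ and the corresponding problem for
monotone maps are solved as well (Proposition~\ref{prop:monotone}). To our
knowledge, no gap in approximation factor between TD and the whole class of convex
local losses was known before.

One consequence concerns the question in~\cite{lee2018} of how DGTD compares with
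other distributed methods. In worst-case limiting accuracy, no method that
minimizes a sum of convex local losses in the value parameter is better. The
pooled saddle point of~\cite{macua2015} is better by a factor of order
$(1-\gamma)^{-1/2}$.

\section{Preliminaries}
\subsection{Notation}
We write $e_k$ for the $k$-th unit vector, $A^+$ for the pseudoinverse of $A$, and
$R(A)$ for its range. The Euclidean and maximum norms are $\|\cdot\|$ and
$\|\cdot\|_\infty$. For positive semidefinite $D$, put
$\langle x,y\rangle_D:=x^TDy$ and $\|x\|_D^2:=\langle x,x\rangle_D$. The closed
and open segments from $x$ to $y$ are $[x,y]$ and $(x,y)$.

\subsection{Graphs and convex functions}
The agents ${\cal V}:=\{1,\ldots,N\}$ communicate over a connected undirected
graph. Its Laplacian $L$ is symmetric, and its null space is spanned by the
all-ones vector.

A map $G:\R^q\to\R^q$ is monotone if $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y$. We
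use the following facts about a convex $f:\R^q\to\R$~\cite{rockafellar1970}. It is
locally Lipschitz and differentiable almost everywhere. Its subdifferential
$\partial f$ has nonempty compact convex values and a closed graph, and is
monotone and locally bounded. If $f(y)<f(x)$, then $\xi^T(y-x)<0$ for every
$\xi\in\partial f(x)$.

\section{Reinforcement learning overview}
A fixed policy on a finite state space ${\cal S}$ gives a transition matrix $P$
and a reward vector $r$. For $\gamma\in(0,1)$, the value function is
$J:=(I-\gamma P)^{-1}r$. Let $P$ be irreducible with stationary distribution $d$,
and let $D:={\rm diag}(d)$. Jensen's inequality gives $\|Px\|_D\le\|x\|_D$.

The feature matrix $\Phi\in\R^{|{\cal S}|\times q}$ has full column rank and rows
$\phi(s)^T$. Let $\Pi$ be the $D$-orthogonal projection onto $R(\Phi)$. We say
that $w\in\R^q$ has \emph{factor at most $K$} if
\[
\|\Phi w-J\|_D\le K\|\Pi J-J\|_D .
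\]
Two constants will appear throughout:
\[
\Km:=\frac1{\sqrt{1-\gamma^2}},\qquad \Kc:=\frac{1+\gamma^2}{1-\gamma^2}.
\]
The TD solution is the unique $w$ with $\Phi w=\Pi(r+\gamma P\Phi w)$. It
satisfies $\Phi w-\Pi J=\gamma\Pi P(\Phi w-J)$, so the Pythagorean theorem gives
the known bound $\Km$ on its factor.

\section{Distributed reinforcement learning overview}
Agent $i$ draws $s\sim d_i$ and observes $r(s)$ and $s'\sim P(s,\cdot)$. Put
$D_i:={\rm diag}(d_i)$. The distribution $d_i$ may vanish on part of ${\cal S}$.
We exclude off-policy effects by the following condition.

\begin{assumption}\label{as:pooled}
$P$ is irreducible, and $d=\frac1N\sum_{i=1}^Nd_i$ is its stationary distribution.
\end{assumption}

Fix $\gamma,N,{\cal S},\Phi$, which are known to all agents. An \emph{instance} is
a tuple $(P,r,d_1,\ldots,d_N)$ satisfying Assumption~\ref{as:pooled}. The
\emph{local data} of agent $i$ are $(d_i,D_iP,D_ir)$. This is what it could learn
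from unlimited samples.

\begin{definition}
A \emph{convex rule} assigns a convex function $F_i:\R^q\to\R$ to each agent $i$
and each value of its local data. Its outputs on an instance are the minimizers of
$\sum_iF_i$. A \emph{monotone rule} assigns monotone maps $G_i:\R^q\to\R^q$ in the
same way, and its outputs are the zeros of $\sum_iG_i$. A rule is
\emph{$K$-accurate} if, on every instance, it has an output and all its outputs
have factor at most $K$.
\end{definition}

\begin{problem}\label{problem}
Find ${\sf K}_{\rm cvx}(\gamma,N,q)$, the infimum of those $K$ for which every
$({\cal S},\Phi)$ with $q$ features admits a $K$-accurate convex rule. Find the
corresponding value ${\sf K}_{\rm mon}(\gamma,N,q)$ for monotone rules.
\end{problem}

\begin{remark}
No continuity or measurability in the local data is required. An agent may use
private auxiliary variables, provided that eliminating them leaves a finite convex
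function of $w$. Additional shared variables are not allowed. For $N=1$ the agent
knows $\Pi J$, and both values equal one.
\end{remark}

Define $C_i:=\Phi^TD_i\Phi$, $B_i:=\Phi^TD_i(I-\gamma P)\Phi$, $b_i:=\Phi^TD_ir$
and $\Pi_i:=\Phi C_i^+\Phi^TD_i$. The objective of~\cite{lee2018}, with each
agent's own distribution, is the convex rule
\begin{equation}\label{eq:mspbe}
{\rm MSPBE}_i(w):=\tfrac12\|\Pi_i(r+\gamma P\Phi w-\Phi w)\|_{D_i}^2
=\tfrac12(b_i-B_iw)^TC_i^+(b_i-B_iw).
\end{equation}

\section{Optimality of the primal-dual distributed GTD algorithm}
We begin with the accuracy of~\eqref{eq:mspbe}. Each agent on its own may be far
off-policy, and $B_i$ and $C_i$ may be singular. Nevertheless, the sum has a
uniform guarantee.

\begin{proposition}\label{prop:upper}
On every instance, $\sum_i{\rm MSPBE}_i$ has a unique minimizer $w^*$, and $w^*$
has factor at most $\Kc$. If $|d_i(s)-d(s)|\le\delta d(s)$ for all $i,s$ and some
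$\delta<1$, then $w^*$ also has factor at most
\begin{equation}\label{eq:delta}
\Km+\frac{(1+\gamma)\delta}{2(1-\gamma)} .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Algorithm~\ref{algo} is DGTD~\cite{lee2018} without its projection step. We use
deterministic step sizes with
\begin{equation}\label{eq:steps}
\alpha_k>0,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty .
\end{equation}

\begin{algorithm}[h]
\caption{DGTD~\cite{lee2018} without projections}\label{algo}
\begin{algorithmic}[1]
\State Choose $\theta_{i,0},v_{i,0},\mu_{i,0},w_{i,0}\in\R^q$ for $i\in{\cal V}$.
\For{$k=0,1,\ldots$ and each $i\in{\cal V}$}
\State Draw $s\sim d_i$ and $s'\sim P(s,\cdot)$ independently of earlier rounds.
With $\phi=\phi(s)$ and $\phi'=\phi(s')$, set
\begin{align*}
\theta_{i,k+1}&=\theta_{i,k}-\alpha_k\phi\,[\phi^T\theta_{i,k}
+(\phi-\gamma\phi')^Tw_{i,k}-r(s)],\\
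v_{i,k+1}&=v_{i,k}-\alpha_k\big[v_{i,k}-\textstyle\sum_jL_{ij}w_{j,k}\big],\\
\mu_{i,k+1}&=\mu_{i,k}+\alpha_k\textstyle\sum_jL_{ij}w_{j,k},\\
w_{i,k+1}&=w_{i,k}+\alpha_k\big[(\phi-\gamma\phi')\phi^T\theta_{i,k}
-\textstyle\sum_jL_{ij}(v_{j,k}+\mu_{j,k})\big].
\end{align*}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Convergence of DGTD]\label{prop:convergence}
On every instance, under~\eqref{eq:steps}, $w_{i,k}\to w^*$ with probability one
for all $i\in{\cal V}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:convergence}.
\end{proof}

The factor $\Kc$ is of order $(1-\gamma)^{-1}$, while that of centralized TD is of
order $(1-\gamma)^{-1/2}$. One might try to close the gap by reweighting,
regularizing or replacing the local losses. Our main result shows that this cannot
improve even the constant.

\begin{proposition}[Lower bound for all convex losses]\label{prop:lower}
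Let $\gamma\in(0,1)$, $N\ge2$, $q\ge2$ and $1\le K<\Kc$. There are a state space
with $4q+2$ states and a feature matrix of rank $q$ for which no convex rule is
$K$-accurate. This remains true if only aperiodic chains are admitted.
\end{proposition}
\begin{proof}
See Appendices~\ref{app:family} and~\ref{app:lower}.
\end{proof}

The proof isolates one agent, whose data are described by an affine Bellman
residual. Accuracy below $\Kc$ forces an ordering between the increments of this
agent's possible losses along certain segments. We add these inequalities over the
rows of a grid, and then over its columns. The two sums give opposite signs to the
same circulation, and the case of equality contradicts accuracy. Summing around
closed loops is familiar from cyclic
monotonicity~\cite{rockafellar1970,rochet1987}. Here the outputs are known only
approximately, and every loop uses a different loss.

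To see what happens without the gradient structure, put
$C_i':=\sum_{s,s'}d_i(s)P(s,s')\phi(s')\phi(s')^T$ and consider
\begin{equation}\label{eq:G}
G_i(w):=\tilde B_iw-b_i,\qquad \tilde B_i:=B_i+\tfrac\gamma2(C_i'-C_i).
\end{equation}
The correction is a local form of the Dirichlet identity used
in~\cite{ollivier2018}.

\begin{proposition}\label{prop:monotone}
The rule~\eqref{eq:G} is monotone, and its only output is the TD solution. For
$q=1$ it is the derivative of a convex rule. Conversely, let $N\ge2$, $q\ge1$ and
$1\le K<\Km$. Then some $({\cal S},\Phi)$ with $q$ features admits no $K$-accurate
monotone rule and, if $q=1$, no $K$-accurate convex rule.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:monotone}.
\end{proof}

Propositions~\ref{prop:upper}, \ref{prop:lower} and~\ref{prop:monotone} solve
Problem~\ref{problem}. For all $\gamma\in(0,1)$ and $N\ge2$,
\[
{\sf K}_{\rm mon}(\gamma,N,q)=\frac1{\sqrt{1-\gamma^2}},\qquad
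{\sf K}_{\rm cvx}(\gamma,N,q)=
\begin{cases}
1/\sqrt{1-\gamma^2},&q=1,\\
(1+\gamma^2)/(1-\gamma^2),&q\ge2.
\end{cases}
\]
For $\gamma=0.99$, the two constants are about $7.1$ and $99.5$.

\begin{remark}\label{rem:single}
There is also a consequence for one agent. Any objective
${\mathbb E}_{s\sim d}[F(s,P(s,\cdot),r(s);w)]$ with $F$ convex in $w$ splits into
convex local losses, so Proposition~\ref{prop:lower} applies to it. The mean-square
Bellman error has this form, and its minimizer has factor at most $\Kc$ (take $Q=I$
in Appendix~\ref{app:upper}). For $q\ge2$ it is therefore minimax optimal in this
class. In this special case the upper bound is the classical Kantorovich constant
for the condition number $(1+\gamma)/(1-\gamma)$.
\end{remark}

\section{Examples}
\begin{example}
Let ${\cal S}=\{1,2\}$, and let $P$ swap the two states. Take $N=2$, $d_1=(1,0)$,
$d_2=(0,1)$, $\Phi=(1,\gamma)^T$ and $r=(0,1)^T$. Then
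$J=(\gamma,1)^T/(1-\gamma^2)$, and
\[
{\rm MSPBE}_1(w)=\tfrac12(1-\gamma^2)^2w^2,\qquad {\rm MSPBE}_2(w)=\tfrac12 .
\]
Hence $w^*=0$. The sine of the angle between $J$ and $\Phi$ is $1/\Kc$, so the
factor of $w^*$ is exactly $\Kc$. The TD solution $\gamma/(1-\gamma^2)$ has factor
$\sqrt{1+\gamma^2}$. Since $q=1$, another convex rule repairs this example. By
Proposition~\ref{prop:lower}, no general repair exists once there is a second
feature.
\end{example}

\begin{example}
For DGTD, a mild imbalance already gives the order $(1-\gamma)^{-1}$. Keep $P$, fix
$\delta\in(0,1)$, and let $d_1=\frac12(1+\delta,1-\delta)$ and
$d_2=\frac12(1-\delta,1+\delta)$. With $t=(1-\gamma)/(2\delta)$, take
$\Phi=(1+t,1-t)^T$, $J=(1-t,-1-t)^T$ and $r=(I-\gamma P)J$. The vectors $\Phi$ and
$J$ are orthogonal and of equal length, so $w$ has factor $\sqrt{1+w^2}$. In the
basis $(\Phi,J)$, with $Q$ as in Appendix~\ref{app:upper},
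\[
I-\gamma P=\begin{bmatrix}a&b\\b&2-a\end{bmatrix},\qquad
Q=\begin{bmatrix}1&0\\0&\lambda\end{bmatrix},
\]
where
\[
a=1-\gamma\frac{1-t^2}{1+t^2},\qquad b=\frac{2\gamma t}{1+t^2},\qquad
\lambda=\frac{\delta^2(1-t^2)^2}{(1+t^2)^2-4\delta^2t^2}.
\]
Therefore, as $\gamma\to1$,
\[
w^*=\frac{b\,(a+\lambda(2-a))}{a^2+\lambda b^2}\sim\frac{\delta}{1-\gamma}.
\]
Thus~\eqref{eq:delta} is asymptotically exact for every fixed $\delta\in(0,1)$. The
TD solution $b/a$ tends to $1/\delta$, so its factor stays bounded.
\end{example}

\section{Conclusion}
We found the exact worst-case approximation factor of convex consensus optimization
for linear policy evaluation, and showed that DGTD attains it for $q\ge2$. The
centralized TD guarantee is recovered with monotone maps that need not be gradients.
The lower bound uses convexity, and it uses agents that see only part of the state
space. We have not determined the optimal factor for nonconvex losses, or for agents
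with nearly equal distributions that observe features but not states.

\appendices

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
We view $\Phi w^*$ as an oblique projection of $J$, as in~\cite{scherrer2010}. In
this appendix, unmarked norms, inner products and adjoints refer to $D$, and
$x_\perp:=x-\Pi x$. Put
\[
M:=I-\gamma P,\qquad Q:=\frac1ND^{-1}\sum_iD_i\Pi_i .
\]
Each $D_i\Pi_i$ is symmetric, with $0\preceq D_i\Pi_i\preceq D_i$ and
$D_i\Pi_i\Phi=D_i\Phi$. Hence $Q$ is self-adjoint, has spectrum in $[0,1]$, is the
identity on $R(\Phi)$, and preserves $R(\Phi)^\perp$. With $e:=\Phi w-J$,
\[
\sum_i{\rm MSPBE}_i(w)=\tfrac N2\langle Me,QMe\rangle .
\]
For a unit vector $v\in R(\Phi)$, define
\[
y:=QMv,\quad z:=M^*y,\quad a:=\langle v,y\rangle=\langle v,Mv\rangle,\quad
m:=\langle v,z\rangle=\langle Mv,QMv\rangle .
\]
Then $a\ge1-\gamma$, $a^2\le\|y\|^2\le m$ and $\|z-y\|\le\gamma\|y\|$. In particular
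$m\ge(1-\gamma)^2$, so the objective is strongly convex.

At $w^*$, write $e=tv+e_\perp$ for some such $v$, where $e_\perp=\Pi J-J$.
Optimality gives $0=\langle z,e\rangle=tm+\langle z_\perp,e_\perp\rangle$. Thus the
factor of $w^*$ is at most
\begin{equation}\label{eq:ratio}
\sqrt{1+\|z_\perp\|^2/m^2}=\|z\|/m .
\end{equation}
We have $1-2a+m=\langle v-Mv,Q(v-Mv)\rangle\le\gamma^2$, and so
\[
\|2y-z\|\ge\langle v,2y-z\rangle=2a-m\ge1-\gamma^2 .
\]
The parallelogram law now gives
\[
\|z\|^2=2\|y\|^2+2\|z-y\|^2-\|2y-z\|^2
\le2(1+\gamma^2)m-(1-\gamma^2)^2\le\Kc^2m^2 .
\]
The last step is $(\Kc m-(1-\gamma^2))^2\ge0$. This proves the first bound.

For the second bound we use Wielandt's inequality, whose proof is short. Let
$\langle x,x'\rangle=0$, $\|x\|_{D_i}=\|x'\|_{D_i}=1$ and
$c:=\langle x,x'\rangle_{D_i}$. Then
\[
2+2c\le(1+\delta)\|x+x'\|^2=(1+\delta)\|x-x'\|^2\le\frac{1+\delta}{1-\delta}(2-2c),
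\]
so $c\le\delta$. Hence $\|\Pi_ix\|_{D_i}\le\delta\|x\|_{D_i}$ for
$x\in R(\Phi)^\perp$. Averaging the squares over $i$ shows that the spectrum of $Q$
on $R(\Phi)^\perp$ lies in $[0,\delta^2]$. Therefore
\[
\|y_\perp\|\le\delta\sqrt{m-a^2}\le\frac{\delta m}{2a}
\le\frac{\delta m}{2(1-\gamma)} .
\]
Next, $\|z-y\|\le\gamma\|y\|$ gives
\[
\|z_\perp-y_\perp\|^2\le\gamma^2\|y_\perp\|^2+\gamma^2a^2-(m-a)^2
\le\gamma^2\|y_\perp\|^2+\frac{\gamma^2m^2}{1-\gamma^2}.
\]
Thus $\|z_\perp\|/m\le\gamma\Km+(1+\gamma)\delta/(2(1-\gamma))$. Since
$s\mapsto\sqrt{1+s^2}$ is $1$-Lipschitz and equals $\Km$ at $s=\gamma\Km$,
\eqref{eq:ratio} gives~\eqref{eq:delta}.\qed

\section{Proof of Proposition~\ref{prop:convergence}}\label{app:convergence}
Stack the iterates as $x=(\bar\theta,\bar v,\bar\mu,\bar w)$. Let
$\bar L:=L\otimes I_q$, and let $\bar B,\bar C$ be block diagonal with blocks
$B_i,C_i$. The algorithm is $x_{k+1}=x_k-\alpha_k(\hat A_kx_k-\hat b_k)$. The random
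coefficients are bounded, and their conditional means are
\[
A=\begin{bmatrix}\bar C&0&0&\bar B\\0&I&0&-\bar L\\0&0&0&-\bar L\\
-\bar B^T&\bar L&\bar L&0\end{bmatrix},\qquad
b=\begin{bmatrix}(b_i)_{i\in{\cal V}}\\0\\0\\0\end{bmatrix}.
\]
Set $w_i^*=w^*$, $\bar v^*=0$ and $\theta_i^*=C_i^+(b_i-B_iw^*)$. Optimality of
$w^*$ means $\sum_iB_i^T\theta_i^*=0$, so $\bar L\bar\mu^*=\bar B^T\bar\theta^*$ has
a solution. Since $R(\Phi^TD_i)=R(C_i)$, we obtain $Ax^*=b$.

Let $Z:=\{(\bar\theta,0,\bar\mu,0):\bar C\bar\theta=0,\ \bar L\bar\mu=0\}$. If
$C_i\theta_i=0$, then $\phi(s)^T\theta_i=0$ on the support of $d_i$. Hence
$\hat A_k$ and $\hat A_k^T$ vanish on $Z$, and $\hat b_k\perp Z$. The component
$y_k$ of $x_k-x^*$ in $Z^\perp$ therefore obeys
\[
y_{k+1}=y_k-\alpha_k(\hat A_ky_k+\hat A_kx^*-\hat b_k).
\]

Suppose that $Ax=\lambda x$ with ${\rm Re}\,\lambda\le0$ and $x$ in the
complexification of $Z^\perp$. Since $A+A^T=2\,{\rm diag}(\bar C,I,0,0)$, we get
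$\bar v=0$ and $\bar C\bar\theta=0$, hence $\bar\theta=0$. The first two block rows
give $\bar B\bar w=0$ and $\bar L\bar w=0$. The matrix $\sum_iB_i$ is nonsingular,
because $w^T\sum_iB_iw\ge N(1-\gamma)\|\Phi w\|_D^2$. So $\bar w=0$. The last row
gives $\bar L\bar\mu=0$, hence $x=0$. Thus $-A$ is Hurwitz on $Z^\perp$.

Take $S\succ0$ with $A^TS+SA=I$ on $Z^\perp$, and put $V_k:=y_k^TSy_k$. For some
constant $c$,
\[
{\mathbb E}[V_{k+1}\mid x_0,\ldots,x_k]
\le(1+c\alpha_k^2)V_k-\alpha_k\|y_k\|^2+c\alpha_k^2 .
\]
The Robbins--Siegmund theorem~\cite{robbins1971} states that this inequality, with
$V_k\ge0$ and $\sum_k\alpha_k^2<\infty$, implies almost surely that $V_k$ converges
and $\sum_k\alpha_k\|y_k\|^2<\infty$. As $\sum_k\alpha_k=\infty$, the limit is zero.
The last block of $y_k$ is $\bar w_k-\bar w^*$.\qed

\section{A family of instances}\label{app:family}
Both lower bounds use one construction. Fix $N\ge2$ and $\beta\in(3\gamma/4,\gamma)$.
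Fix also a finite set ${\cal J}$ of \emph{classes}, a permutation $\pi$ of
${\cal J}$, a distinguished class $j_*$, and vectors $\phi_j$ that span $\R^q$. Let
\[
{\cal S}:=({\cal J}\times\{-1,1\})\cup\{o,o'\},\qquad
\phi(j,\sigma):=\sigma\phi_j,\qquad \phi(o)=\phi(o'):=0 .
\]

\begin{lemma}\label{lem:family}
Let $t_j\in[-\beta,\beta]$ and $r_j\in\R$. Let the weights $\lambda_j\in(0,1]$
satisfy $\lambda_{\pi(j)}=\lambda_j$ and $\lambda_{j_*}=1$. There is an aperiodic
instance such that, for a constant $m>0$ and all $w$,
\begin{equation}\label{eq:error}
\|\Phi w-J\|_D^2=2m\sum_j\lambda_j(\phi_j^Tw-J_j)^2,\qquad
\text{where }J_j=r_j+t_jJ_{\pi(j)} .
\end{equation}
The local data of agent $N$ depend only on $(t_{j_*},r_{j_*})$. The local data of
the other agents do not depend on this pair.
\end{lemma}
\begin{proof}
Put $m:=1/(4N|{\cal J}|)$ and $\eta:=1-\beta/\gamma\in(0,1/4)$. Let
$d(j,\sigma):=m\lambda_j$ and $d(o'):=1/N-2m$. The remaining mass goes to $o$, so
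$d(o)\ge1-3/(2N)\ge1/4$. The transitions are as follows.
\begin{itemize}
\item Every $s\ne o$ moves to $o$ with probability $\eta$.
\item State $(j,\sigma)$ moves to $(\pi(j),\sigma')$ with probability
$(\beta+\sigma\sigma't_j)/(2\gamma)$, for $\sigma'=\pm1$.
\item State $o'$ stays in place with probability $1-\eta$.
\item State $o$ moves to each $s\ne o$ with probability $\eta d(s)/d(o)$, and
otherwise stays in place.
\end{itemize}
The probability of leaving $o$ is at most $3\eta<1$, so the chain is irreducible and
aperiodic. Under $d$, each $s\ne o$ receives mass $\eta d(s)$ from $o$ and
$(1-\eta)d(s)$ from the states other than $o$. Hence $d$ is stationary.

Set $r(j,\sigma):=\sigma r_j$ and $r(o)=r(o'):=0$. The function with
$J(j,\sigma)=\sigma J_j$ and $J(o)=J(o')=0$ solves the Bellman equation, which
gives~\eqref{eq:error}. The set $\{(j_*,1),(j_*,-1),o'\}$ has mass $1/N$. Let $d_N$
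be $d$ conditioned on this set. For $i<N$, let $d_i$ be $d$ conditioned on its
complement. Then $\frac1N\sum_id_i=d$, and the statements about the local data can
be read from the transition list.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\subsection{The instances}
Since $K<\Kc$, we can choose $3\gamma/4<\kappa<\beta<\gamma$ close to $\gamma$, and
then $R,R'>0$, such that
\begin{equation}\label{eq:choice}
K^2\,\frac{(1-\beta\kappa)^2}{1+\kappa^2}<R^2<R'^2<1+\beta^2 .
\end{equation}
Put $\varepsilon:=\min\{\kappa/2,\,(\beta-\kappa)/2,\,(1-\beta^2)/12\}$ and
\begin{align*}
U&:=\{u\in\R^q:|u_1|=1,\ u_2=\kappa,\ |u_k|=\kappa\text{ for }k\ge3\},\\
{\cal B}(u)&:=\{\tilde u\in\R^q:\tilde u_1=u_1,\ \|\tilde u-u\|_\infty\le\varepsilon\}.
\end{align*}
Let ${\cal L}$ be the set of affine functions
\[
\ell(x)=\nu+\tau x_1-x_2,\qquad \nu\in\R,\quad|\tau|\le\beta .
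\]

We use $2q$ classes, hence $4q+2$ states. Classes $1$ and $2$ have features $e_1$ and
$e_2$ and are swapped by $\pi$, and $j_*=2$. The other classes, called
\emph{anchors}, are fixed by $\pi$. Their features are $\Lambda(e_k\pm\kappa e_1)$
for $k=2,\ldots,q$, where $\Lambda\ge1$ is chosen in Lemma~\ref{lem:location}.

For $(c,u,\ell)\in\R^q\times U\times{\cal L}$, apply Lemma~\ref{lem:family} with
\[
\lambda_1=\lambda_2=1,\qquad (t_1,r_1)=(u_1\beta,\ c_1-u_1\beta c_2),\qquad
(t_2,r_2)=(\tau,\nu).
\]
An anchor $j$ has $t_j=0$ and $r_j=\phi_j^Tc$. Its weight is $1$ if $\phi_j^Tu=0$,
and $\Lambda^{-4}$ otherwise.

\begin{lemma}\label{lem:location}
For sufficiently large $\Lambda$, the following holds for all $(c,u,\ell)$ with
$\ell(c)\ne0$. Every $w$ with factor at most $K$ has the form
\[
w=c+a\,\ell(c)\,\tilde u,\qquad 0<a\le\frac3{1-\beta^2},\quad\tilde u\in{\cal B}(u).
\]
\end{lemma}
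\begin{proof}
Put $\chi:=\ell(c)/(1-u_1\beta\tau)$. Solving for the values gives
$(J_1,J_2)=(c_1,c_2)+\chi(u_1\beta,1)$. For $w=c+\chi z$, the squared
error~\eqref{eq:error} is $2m\chi^2E(z)$, where
\[
E(z)=(z_1-u_1\beta)^2+(z_2-1)^2+\Lambda^2\sum_{k\ge2}(z_k-u_1u_kz_1)^2
+\Lambda^{-2}\sum_{k\ge2}(z_k+u_1u_kz_1)^2 .
\]
This function does not depend on $c$ or $\ell$. Evaluating it at
$z=\frac{\beta+\kappa}{1+\kappa^2}u$ gives
$\min E\le(1-\beta\kappa)^2/(1+\kappa^2)+O(\Lambda^{-2})$. By~\eqref{eq:choice}, for
large $\Lambda$, a factor of at most $K$ implies $E(z)\le R^2$.

Put $t:=u_1z_1$. Then $z_1=tu_1$, $\|z-tu\|_\infty\le R/\Lambda$ and
$t\le\beta+R<3$. For large $\Lambda$ we also have
\[
1+\beta^2-2t(\beta+\kappa)\le(t-\beta)^2+(\kappa t-1)^2\le(R+R/\Lambda)^2\le R'^2 .
\]
Hence $t\ge t_{\min}:=(1+\beta^2-R'^2)/4>0$. If moreover
$\Lambda\ge R/(\varepsilon t_{\min})$, then $\tilde u:=z/t\in{\cal B}(u)$. Take
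$a:=t/(1-u_1\beta\tau)$.
\end{proof}

Fix such a $\Lambda$, which fixes $({\cal S},\Phi)$. Suppose that a convex rule is
$K$-accurate on these instances. By Lemma~\ref{lem:family}, the loss of agent $N$
depends only on $\ell$; call it $g_\ell$. The sum of the other losses depends only on
$(c,u)$; call it $f_{c,u}$.

\subsection{Eliminating the other agents}
\begin{lemma}\label{lem:cross}
Let $\ell,\ell'\in{\cal L}$, $\ell(c)<0<\ell'(c)$ and $u\in U$. There are
$\hat u\in{\cal B}(u)$ and $x\in\R^q$ with $x_1=c_1$ and
$\|x-c\|_\infty\le\frac12\min\{|\ell(c)|,|\ell'(c)|\}$ such that
\[
(\xi'-\xi)^T\hat u<0\qquad
\text{for all }\xi\in\partial g_\ell(x),\ \xi'\in\partial g_{\ell'}(x).
\]
\end{lemma}
\begin{proof}
Let $y$ and $y'$ minimize $f_{c,u}+g_\ell$ and $f_{c,u}+g_{\ell'}$. By
Lemma~\ref{lem:location}, $y=c-s\tilde u$ and $y'=c+s'\tilde u'$, where
$\tilde u,\tilde u'\in{\cal B}(u)$ and
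\[
0<s\le\frac{3|\ell(c)|}{1-\beta^2},\qquad 0<s'\le\frac{3|\ell'(c)|}{1-\beta^2}.
\]
Put $\hat u:=(s\tilde u+s'\tilde u')/(s+s')\in{\cal B}(u)$ and
$x:=y+s\hat u=y'-s'\hat u$. Then
\[
x-c=s(\hat u-\tilde u)=s'(\tilde u'-\hat u).
\]
So $x_1=c_1$ and $\|x-c\|_\infty\le2\varepsilon\min\{s,s'\}$, which gives the stated
bound.

By Lemma~\ref{lem:location}, no minimizer of either sum has first coordinate $c_1$.
Thus $x$ minimizes neither. For any $\zeta\in\partial f_{c,u}(x)$, it follows that
$(\zeta+\xi)^T(y-x)<0$ and $(\zeta+\xi')^T(y'-x)<0$. That is,
$(\zeta+\xi')^T\hat u<0<(\zeta+\xi)^T\hat u$.
\end{proof}

\subsection{Comparing increments}
Call a segment $[x,y]$ \emph{rising} if $y-x$ is a positive multiple of a vector $p$
with
\[
|p_1|=1,\qquad \kappa+\varepsilon\le p_2\le\beta,\qquad
|p_k|\le\kappa/2\quad(k\ge3).
\]
Exactly one $\ell\in{\cal L}$ vanishes on such a segment, and it has $\tau=p_1p_2$.
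With this $\ell$, define
\[
W[x,y]:=g_\ell(y)-g_\ell(x).
\]
The quantity $W$ is additive when a rising segment is subdivided.

\begin{lemma}\label{lem:compare}
Let $[x,y]$ be rising and $\ell'\in{\cal L}$. If $\ell'>0$ on $(x,y)$, then
$g_{\ell'}(y)-g_{\ell'}(x)\le W[x,y]$. If $\ell'<0$ on $(x,y)$, the reverse
inequality holds.
\end{lemma}
\begin{proof}
Let $p$ and $\ell$ be as above. The hyperplane $H:=\{\ell=0\}$ has normal
${\bf n}:=e_2-\tau e_1$. Let $z\in H$ satisfy $\ell'(z)>0$, and suppose that the
restrictions of $g_\ell$ and $g_{\ell'}$ to $H$ are differentiable at $z$. Then
$\partial g_\ell(z)$ and $\partial g_{\ell'}(z)$ are segments parallel to ${\bf n}$,
possibly single points. Let $\xi_*$ and $\xi_*'$ be their elements that are farthest
in the direction ${\bf n}$. Put $\zeta:=\xi_*'-\xi_*$. The derivative of
$g_{\ell'}-g_\ell$ at $z$ along $p$ is $\zeta^Tp$. We show that it is nonpositive.

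Fix $u\in U$. For small $s>0$, the point $c=z+se_2$ satisfies
$\ell(c)=-s<0<\ell'(c)$. Let $x^s$ and $\hat u^s$ be given by Lemma~\ref{lem:cross}.
The vector $v^s:=(x^s-z)/s$ satisfies $\|v^s\|_\infty\le3/2$ and
${\bf n}^Tv^s\ge1/2$. Pick $\xi^s\in\partial g_\ell(x^s)$ and
$\xi'^s\in\partial g_{\ell'}(x^s)$. Along a sequence $s\to0$, the tuple
$(v^s,\hat u^s,\xi^s,\xi'^s)$ converges to some $(v,\hat u,\xi,\xi')$, with
$\xi\in\partial g_\ell(z)$ and $\xi'\in\partial g_{\ell'}(z)$.

Monotonicity of $\partial g_\ell$ gives $(\xi-\xi_*)^Tv\ge0$. But $\xi-\xi_*$ is a
nonpositive multiple of ${\bf n}$, and ${\bf n}^Tv>0$. Hence $\xi=\xi_*$, and likewise
$\xi'=\xi_*'$. So for every $u\in U$ there is $\hat u\in{\cal B}(u)$ with
$\zeta^T\hat u\le0$.

Choose $u$ with $u_k\zeta_k\ge0$ for all $k\ne2$. Since $\varepsilon\le\kappa/2$,
\[
|\zeta_1|+\hat u_2\zeta_2+\frac\kappa2\sum_{k\ge3}|\zeta_k|\le\zeta^T\hat u\le0,
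\qquad 0<\hat u_2\le\kappa+\varepsilon\le p_2 .
\]
This forces $\zeta_2\le0$. The left-hand side is then an upper bound for $\zeta^Tp$,
so $\zeta^Tp\le0$.

Thus the locally Lipschitz function $g_{\ell'}-g_\ell$ has a nonpositive derivative
along $p$ almost everywhere in $H\cap\{\ell'>0\}$. By Fubini's theorem and continuity,
it is nonincreasing along every segment of direction $p$ in this set, up to and
including its endpoints. This proves the first claim.

If $\ell'(z)<0$, use $c=z-se_2$, so that $\ell'(c)<0<\ell(c)=s$. Replace ${\bf n}$ by
$-{\bf n}$, exchange $\ell$ and $\ell'$ in Lemma~\ref{lem:cross}, and put
$\zeta:=\xi_*-\xi_*'$. The same steps give $\zeta^Tp\le0$, and hence the second claim.
\end{proof}

\subsection{Rows and columns}
Choose an integer $n\ge2+4/\varepsilon$. Put $\rho:=\beta(n-1)/(n+1)$ and
$\omega:=\beta+\rho<2$. Then $\beta-\rho=\omega/n\le\varepsilon$, so
$\kappa+\varepsilon\le\rho<\beta$. For $a,b\in[0,n]$, define
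\[
x_{a,b}:=a(e_1+\rho e_2)+b(-e_1+\rho e_2).
\]
A segment on which only $a$ increases, or only $b$ increases, is rising. Write
$X_b:=W[x_{0,b},x_{n,b}]$ and $Y_a:=W[x_{a,0},x_{a,n}]$.

For $j=1,\ldots,n$, let $\ell_j(x):=\omega(j-1)+\beta x_1-x_2$. Then
\[
\ell_j(x_{a,b})=\omega\,(a/n-b+j-1).
\]
So $\ell_j$ vanishes on the diagonal from $x_{0,j-1}$ to $x_{n,j}$ of the row
$j-1\le b\le j$. Apart from these two endpoints, it is negative on the two sides of
the row that meet at $x_{0,j}$, and positive on the two sides that meet at
$x_{n,j-1}$. Lemma~\ref{lem:compare}, applied to the four sides, gives
\begin{equation}\label{eq:row}
W[x_{0,j-1},x_{0,j}]+X_j\ \le\ g_{\ell_j}(x_{n,j})-g_{\ell_j}(x_{0,j-1})
\ \le\ X_{j-1}+W[x_{n,j-1},x_{n,j}].
\end{equation}
Summing over $j$ yields
\[
Y_0+X_n\le X_0+Y_n .
\]
For the columns use $\tilde\ell_j(x):=\omega(j-1)-\beta x_1-x_2$, which satisfies
$\tilde\ell_j(x_{a,b})=\omega(b/n-a+j-1)$. The same argument with $a$ and $b$
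exchanged yields
\[
X_0+Y_n\le Y_0+X_n .
\]
Therefore every application of Lemma~\ref{lem:compare} in~\eqref{eq:row} holds with
equality. In particular, both $g_{\ell_1}$ and $g_{\ell_2}$ have increment $X_1$ on the
side shared by the first two rows. With $h:=g_{\ell_2}-g_{\ell_1}$, this says
\begin{equation}\label{eq:flat}
h(x_{0,1})=h(x_{n,1}).
\end{equation}

\subsection{Excluding equality}
Let $c:=x_{n/2,1}$, so that $\ell_2(c)=-\ell_1(c)=\omega/2$. Consider the open set
\[
\Omega:=\{y\in\R^q:\ell_1(y)<0<\ell_2(y),\ \|y-c\|_\infty<1\}.
\]
Fix $y\in\Omega$, and let $v$ be either $y-x_{0,1}$ or $x_{n,1}-y$. Then
$v_1>n/2-1\ge2/\varepsilon$, and $|v_k|<1$ for $k\ge3$. Since
$\ell_2(x_{0,1})=\ell_1(x_{n,1})=0$ and $\ell_2=\ell_1+\omega$, we also have
$0<\beta v_1-v_2<\omega<2$. It follows that
\[
\kappa+\varepsilon\le\beta-\varepsilon\le v_2/v_1\le\beta,\qquad
|v_k|/v_1\le\kappa/2\quad(k\ge3).
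\]
So $[x_{0,1},y]$ and $[y,x_{n,1}]$ are rising, and $\ell_1<0<\ell_2$ on both open
segments. Lemma~\ref{lem:compare} gives $h(x_{0,1})\ge h(y)\ge h(x_{n,1})$.
By~\eqref{eq:flat}, $h$ is constant on $\Omega$. Hence
$\partial g_{\ell_1}=\partial g_{\ell_2}$ on $\Omega$.

Finally, apply Lemma~\ref{lem:cross} to $\ell_1,\ell_2,c$ and any $u\in U$. Its point
$x$ satisfies $x_1=c_1$ and $\|x-c\|_\infty\le\omega/4$, so $x\in\Omega$. We may then
take $\xi=\xi'$ in that lemma, which gives $0<0$. No convex rule is $K$-accurate.\qed

\section{Proof of Proposition~\ref{prop:monotone}}\label{app:monotone}
For $s\sim d_i$ and $s'\sim P(s,\cdot)$, put $y:=\phi(s)^Tw$ and $y':=\phi(s')^Tw$.
Then
\[
w^T\tilde B_iw={\mathbb E}\big[(1-\gamma)y^2+\tfrac\gamma2(y-y')^2\big]\ge0,
\]
so $G_i$ is monotone. Stationarity gives $\sum_iC_i'=\sum_iC_i$. Hence
$\sum_iG_i(w)=N\Phi^TD(\Phi w-\gamma P\Phi w-r)$, whose only zero is the TD solution.
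For $q=1$, $G_i$ is the derivative of the convex function
$\frac12\tilde B_iw^2-b_iw$.

For the converse, choose $\beta\in(3\gamma/4,\gamma)$, an integer $n\ge1$ and
$\vartheta\in(0,1)$ with
\[
K^2<1+\vartheta^2S,\qquad S:=\sum_{j=1}^n\beta^{2j}.
\]
This is possible because $K<\Km$. Take classes $0,\ldots,n$ of weight one, with
$j_*=0$, $\phi_0=0$ and $\pi(0)=n$, and with $\phi_j=\beta^je_1$ and $\pi(j)=j-1$ for
$j\ge1$. Add anchors, fixed by $\pi$, with features $\Lambda(e_k\pm e_1)$ for
$k=2,\ldots,q$.

For $u\in\{-1,1\}^q$ and $\nu\in\{-1,0,1\}$, apply Lemma~\ref{lem:family} with
$t_0=0$, $t_1=u_1\beta$, $t_2=\cdots=t_n=\beta$ and $r_0=\nu$. All other rewards are
zero. An anchor $j$ has $t_j=0$. Its weight is $1$ if $\phi_j^Tu=0$, and
$\Lambda^{-4}$ otherwise. The data of agent $N$ depend only on $\nu$, and the data of
the others depend only on $u$.

If $\nu=0$, then $J=0$, so a $K$-accurate rule outputs $0$. If $\nu=\pm1$, then
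$J_0=\nu$ and $J_j=\nu u_1\beta^j$ for $1\le j\le n$. The squared error of $w=\nu z$,
divided by $2m$, is
\[
1+S(z_1-u_1)^2+\Lambda^2\sum_{k\ge2}(z_k-u_1u_kz_1)^2
+\Lambda^{-2}\sum_{k\ge2}(z_k+u_1u_kz_1)^2 .
\]
At $z=u$ this equals $1+4(q-1)\Lambda^{-2}$. For large $\Lambda$ it is therefore at
most $1+\vartheta^2S$ at every output of a $K$-accurate rule. This gives
$u_1z_1\ge1-\vartheta$ and $u_kz_k\ge1-\vartheta-\sqrt S/\Lambda$. Fix $\Lambda$ so
large that the last quantity is also positive. Then every output $w$ satisfies
\begin{equation}\label{eq:orthant}
\nu u_kw_k>0\qquad(k=1,\ldots,q).
\end{equation}

Suppose that a monotone rule is $K$-accurate. Let $\Gamma_\nu$ be the map of agent $N$,
and let $\Psi_u$ be the sum of the other maps. The case $\nu=0$ gives
$\Psi_u(0)=-\Gamma_0(0)$ for every $u$. Hence $\xi:=\Psi_u(0)+\Gamma_1(0)$ does not
depend on $u$. By~\eqref{eq:orthant}, zero is not an output for $\nu=1$, so
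$\xi\ne0$. Monotonicity gives $\xi^Tw\le0$ for every output $w$ with $\nu=1$. Choosing
$u$ with $u_k\xi_k\ge0$ for all $k$ contradicts~\eqref{eq:orthant}.

Suppose finally that $q=1$ and a convex rule is $K$-accurate. Let $\xi_\nu$ be a
subgradient at $0$ of the loss of agent $N$, and let $\zeta_u$ be one of the sum of the
other losses. By~\eqref{eq:orthant}, $\nu u(\zeta_u+\xi_\nu)<0$ for all
$u,\nu\in\{-1,1\}$. These four numbers add up to zero, a contradiction.\qed

\end{document}
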